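\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\med}{\operatorname{med}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\F}{\mathcal F}

\begin{document}

\title{The Optimal Cost of Bayesian Inversion with Stochastic Forward Solvers at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
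\maketitle

\begin{abstract}
Precise data make Bayesian inversion with a stochastic forward solver doubly expensive: few parameters fit the data, and accurate solves are needed to recognize them. We determine the least solver cost of computing a posterior expectation to error $\eps$ at observation noise level $\sigma$, for data drawn from the model. For Monte Carlo solvers and $C^s$ forward maps with $d$ parameters and $m$ observations, our upper and lower bounds match up to constants, jointly in $\sigma$ and $\eps$. At fixed $\eps$, the optimal cost is of order $\sigma^{-2}$ for $m=1$, of order $\sigma^{-2}\log\sigma^{-1}\log\log\sigma^{-1}$ for $m=2$, and of order $\sigma^{-m(d+2s)/(d+ms)}$ for $m\ge3$. It is attained by hierarchical tempering with early termination, whose speedup over all algorithms that run at full accuracy is exponential in the number of tempering stages. We also find the optimal exponents for biased solvers with any algebraic convergence rate. Finally, for every fixed non-constant analytic forward map, possibly multimodal or non-identifiable, a posterior sample can be drawn as $\sigma\to0$ with $(1+o(1))\sigma^{-2}$ solver samples in total. This is the cost of a single solve that is as accurate as the data, and the constant $1$ is optimal.
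\end{abstract}

\section{Introduction}

In many Bayesian inverse problems (BIPs), nearly all computing time is spent on the forward map $G$. In particle transport and related applications, $G$ is available only through a \emph{stochastic solver}, whose accuracy is paid for with computing time. The cost of inference then depends strongly on the observation noise level $\sigma$, which determines both how concentrated the posterior is and how accurate the solver must be.

Mart\'inek, Hofstadler, Cox and Scheichl \cite{MHCS} reduce this cost by raising the solver accuracy along the $T$ stages of a tempered pseudo-marginal sequential Monte Carlo (SMC) sampler. They prove a speedup of order $T$ over the same sampler run at full accuracy. Their parameter choice costs of order $\eps^{-3}\log\eps^{-1}$ for error $\eps$, with constants whose bounds in their model problem are exponential in $\sigma^{-2}$. This raises two questions. What is the least cost of inference with a stochastic solver? And how much can a solver hierarchy save?

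We answer both questions in the minimax sense, for data generated by the model. Suppose that $G:[0,1]^d\to\R^m$ has smoothness $s\ge0$ and that each solver call returns one unbiased sample of $G(u)$. For fixed small $\eps$ and $\sigma\to0$, the optimal number of calls is of exact order
\begin{equation}\label{eq:intro}
\sigma^{-2}\quad(m=1),\qquad
\sigma^{-2}\log\tfrac1\sigma\,\log\log\tfrac1\sigma\quad(m=2),\qquad
\sigma^{-\frac{m(d+2s)}{d+ms}}\quad(m\ge3).
\end{equation}
No assumption is made on identifiability, log-concavity or mixing.

Complexity theorems for multilevel Bayesian computation, such as \cite{HSS,Dodwell,Beskos}, give upper bounds in $\eps$ for a fixed posterior. Tempering is combined with discretization levels in \cite{Latz}, and the error caused by random forward maps is analyzed in \cite{Lie}. Robustness to the noise level is obtained in \cite{SSW} for exact solvers and posteriors with a non-degenerate Laplace approximation. Minimax rates for sampling smooth Gibbs measures with a worst-case potential are studied in \cite{HB}, and log-concave sampling from stochastic queries in \cite{CCDR}. We are not aware of earlier matching bounds for BIPs with tunable solvers that are uniform in the noise level.

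Our algorithm combines several known devices. Early termination with reweighting is the basis of lazy ABC \cite{Prangle}. Refining only the samples near a level set is selective refinement \cite{EHM,ESWD}. The balance between a surrogate and importance sampling is studied in \cite{AP}. We also use multilevel debiasing \cite{Giles,RG} and the Poisson estimator \cite{BPRF}. Our lower bounds build on Bakhvalov's bump construction \cite{Novak}. Their closest relatives are bounds for infinitely many armed bandits \cite{CV,Wang}, where a threshold at exponent $2$ also appears. The double logarithm in \eqref{eq:intro} resembles the gap entropy of \cite{ChenLi}.

The intuition behind \eqref{eq:intro} is as follows. For typical data $y$, the parameters with $|G(u)-y|\le r$ have at most about $(r/\sigma)^m$ times the prior mass of those with $|G(u)-y|\le\sigma$. Discarding a parameter at distance $r$ costs $r^{-2}$. Each useful particle therefore costs $\sigma^{-m}\sum_r r^{m-2}$, summed over dyadic scales $r\ge\sigma$. The finest scale dominates for $m=1$, all scales contribute for $m=2$, and the coarsest dominates for $m\ge3$. Smoothness allows a surrogate to replace the coarse scales.

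\medskip\noindent Our contributions are the following.
\begin{enumerate}
\item For Monte Carlo solvers with unknown noise law and bounded variance, we determine the complexity up to constants for all $d,m,s$, all $\sigma\le1$ and all small $\eps$ (Theorem~\ref{th:mc}).
\item For possibly biased solvers with cost $r^{-\gamma}$ at accuracy $r$, we do the same for $\gamma\notin\{2,m\}$, and up to logarithms otherwise (Theorem~\ref{th:gen}). This includes exact solvers.
\item We show that a hierarchy saves a factor that is exponential in $T$ (Corollary~\ref{cor:gain}).
\item For a fixed forward map whose Jacobian has almost everywhere maximal rank, we find the sharp asymptotic cost $\sigma^{-2}$ of a posterior sample (Theorem~\ref{th:one}).
\end{enumerate}

Section~\ref{sec:setup} sets up the cost model. Section~\ref{sec:alg} presents the algorithm and the minimax theorems, which are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:one} treats a fixed forward map. Three technical lemmas are proved in the appendix.

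\section{Bayesian inverse problems and their solver complexity}\label{sec:setup}

Let $\mu_0$ be the uniform prior on $\mathcal U=[0,1]^d$, let $G:\mathcal U\to\R^m$ and let $\sigma\in(0,1]$. The likelihood, the evidence and the posterior are
\[
L_y(x)=e^{-|x-y|^2/(2\sigma^2)},\qquad Z(y)=\mu_0(L_y\circ G),\qquad \mu^y(\mathrm du)=\frac{L_y(G(u))}{Z(y)}\,\mu_0(\mathrm du).
\]

\begin{problem}\label{pr}
Let $Y=G(U)+\sigma\xi$, where $U\sim\mu_0$ and $\xi\sim\mathcal N(0,I_m)$ are independent. Given $Y$ and a measurable $f:\mathcal U\to[-1,1]$, compute a number $\hat\mu$ such that
\begin{equation}\label{eq:goal}
\P\bigl(|\hat\mu-\mu^Y(f)|\le\eps\bigr)\ge\tfrac34 .
\end{equation}
\end{problem}

This is the error criterion of \cite{MHCS}, except that the probability also covers the data. For $s>0$, let $\mathcal G_s$ be the unit ball of the H\"older space $C^s(\mathcal U;\R^m)$. Its elements have derivatives up to order $\lceil s\rceil-1$ bounded by $1$, and those of top order are $(s-\lceil s\rceil+1)$-H\"older with constant $1$. Let $\mathcal G_0$ consist of all measurable maps with $|G|\le1$.

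\begin{definition}[Solvers]
A \emph{solver of order $\gamma\ge0$} takes $u\in\mathcal U$ and $r\in(0,1]$ and returns, at cost $r^{-\gamma}$, a random vector $X$ with $\E|X-G(u)|^2\le r^2$. A \emph{Monte Carlo solver} takes $u$ and returns, at unit cost, a random vector $X$ with $\E X=G(u)$ and $\operatorname{Cov}X\preceq I_m$. Each call uses fresh randomness, and the law of $X$ is otherwise unknown.
\end{definition}

Finite element, multilevel and randomized quasi-Monte Carlo methods are examples of the first kind. Averaging $\lceil m r^{-2}\rceil$ calls turns a Monte Carlo solver into a solver of order $2$, up to a constant factor in the cost.

\begin{definition}[Complexity]
An algorithm may be randomized and adaptive. It knows $Y,f,\sigma,\eps$ and the class $\mathcal G_s$, and accesses $G$ only through the solver. Only solver cost is counted. We write $\mathcal C_\gamma(\sigma,\eps)$ for the infimum of the worst-case expected cost over algorithms that satisfy \eqref{eq:goal} for all $G\in\mathcal G_s$, all $f$ and all solvers of order $\gamma$. For Monte Carlo solvers we write $\mathcal C_{\rm MC}(\sigma,\eps)$.
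\end{definition}

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,m,s,\gamma$ unless stated otherwise. Since $Y$ has density $(2\pi\sigma^2)^{-m/2}Z(y)$, every measurable $H\ge0$ satisfies
\begin{equation}\label{eq:id}
\E\Bigl[\frac{H(Y)}{Z(Y)}\Bigr]=(2\pi\sigma^2)^{-m/2}\int_{\R^m}H(y)\dd y .
\end{equation}
This identity takes the place of a lower bound on the evidence.

\section{Hierarchical tempering with early termination}\label{sec:alg}

The number of solves needed at accuracy $r$ will turn out to be
\[
N(r)=\eps^{-2}\begin{cases}(r/\sigma)^2,&r\le\sigma,\\ (r/\sigma)^m,&r\ge\sigma.\end{cases}
\]
Let $a\in[\sigma\eps,1]$ be the unique solution of $a^dN(a)^s=1$. Explicitly,
\begin{equation}\label{eq:a}
a=(\sigma^m\eps^2)^{\frac s{d+ms}}\ge\sigma\ \text{ if }\sigma^d\le\eps^{2s},\qquad
a=(\sigma\eps)^{\frac{2s}{d+2s}}<\sigma\ \text{ otherwise}.
\end{equation}
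Set
\[
b=\max(a,\sigma),\qquad h=\min(a,\sigma),\qquad T=\lceil\log_2(b/\sigma)\rceil,\qquad r_t=2^{T-t}\sigma .
\]
Stage $t$ works at accuracy $r_t$, which corresponds to the tempering parameter $\sigma^2/r_t^2=4^{t-T}$. The algorithm uses three building blocks, with $\gamma=2$ in the Monte Carlo case.

\paragraph{Robust solves.} Let $\med(u,r,j)$ be the coordinatewise median of $2j-1$ solves at accuracy $r/(4\sqrt m)$. Its cost is $\lesssim jr^{-\gamma}$. In one solve, a given coordinate has error above $xr/\sqrt m$ with probability at most $(4x)^{-2}$. The median has such an error only if $j$ of the solves do. Hence
\begin{equation}\label{eq:med}
\P\bigl(|\med(u,r,j)-G(u)|>xr\bigr)\le m(2x)^{-2j},\qquad x>0 .
\end{equation}
For $j_*=2m+4$, the error of $\med(u,r,j_*)$ therefore has $L^{3m+6}$ norm $\lesssim r$.

\paragraph{Surrogate.} If $s>0$, split $\mathcal U$ into $\lceil a^{-1/s}\rceil^d$ equal cubes. On each cube, let $\widehat G$ be the tensor-product interpolant of degree $\lceil s\rceil-1$ of the values $\med(\cdot,a,j_*)$ at a fixed pattern of nodes. If $s=0$, then $a=1$ and we set $\widehat G=0$. The cost is $\lesssim a^{-\gamma}N(a)$. Taylor's theorem and \eqref{eq:med} give
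\begin{equation}\label{eq:sur}
\sup_u\E\bigl(1+|\widehat G(u)-G(u)|/a\bigr)^{3m+6}\lesssim1 .
\end{equation}

\paragraph{Error budgets.} For $1\le t\le n$, let $\omega_{t,n}=\frac15\bigl(t^{-2}+(n+1-t)^{-2}+n^{-1}\bigr)$, so that $\sum_t\omega_{t,n}\le1$. Put $p=2^{-m-2}$, and let $j_t$ be the least integer with $m4^{-j_t}\le p\,\omega_{t,T}$.

\begin{algo}[Hierarchical tempering with early termination]\label{alg:main}
The input is the data $y$, the function $f$ and a budget.
\begin{enumerate}
\item Build $\widehat G$. Set $q_y(u)=(1+|y-\widehat G(u)|/b)^{-m-1}$ and $A=\mu_0(q_y)$. Set $L^0=L_y\circ\widehat G$ if $a<\sigma$, and $L^0=0$ otherwise.
\item Generate independent particles as follows, until the next solver call would exceed the budget.
\begin{enumerate}
\item Draw $u\sim q_y\mu_0/A$ and set $W=1$.
\item For $t=1,\dots,T$, test whether $|\med(u,r_t,j_t)-y|>2r_t$. If so, then with probability $p$ replace $W$ by $W/p$, and with probability $1-p$ set $W=0$ and make no further calls for this particle.
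\item If $W\ne0$, compute the estimate $\widehat L$ of $L_y(G(u))$ from Lemma~\ref{lem:lik} below.
\item For $g\in\{f,1\}$, record $\zeta_g=\mu_0(gL^0)+A\,g(u)\,W\,(\widehat L-L^0(u))/q_y(u)$.
\end{enumerate}
\item Return $\sum\zeta_f/\sum\zeta_1$, summing over the completed particles, or $0$ if this is undefined.
\end{enumerate}
\end{algo}

In the next two theorems, $\eps_0>0$ is a sufficiently small constant, and the bounds hold uniformly in $\sigma\in(0,1]$ and $\eps\in(0,\eps_0]$. Algorithm~\ref{alg:main} attains all the upper bounds.

\begin{theorem}[Monte Carlo solvers]\label{th:mc}
For all $d,m\ge1$ and $s\ge0$,
\[
\mathcal C_{\rm MC}(\sigma,\eps)\asymp\frac1{(\sigma\eps)^2}\begin{cases}1,&m=1,\\ 1+T\log(1+T),&m=2,\\ 2^{(m-2)T},&m\ge3.\end{cases}
\]
The lower bound holds already for standard Gaussian solver noise.
\end{theorem}

\begin{theorem}[General solvers]\label{th:gen}
For all $d,m\ge1$ and $s,\gamma\ge0$, let $\mathcal R_\gamma=\max_{\sigma\eps\le r\le a}r^{-\gamma}N(r)$. If $\gamma\notin\{2,m\}$, then $\mathcal C_\gamma(\sigma,\eps)\asymp\mathcal R_\gamma$. If $\gamma\in\{2,m\}$, then $\mathcal R_\gamma\lesssim\mathcal C_\gamma(\sigma,\eps)\lesssim\mathcal R_\gamma\log^2\frac1{\sigma\eps}$.
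\end{theorem}

Inserting \eqref{eq:a} into Theorem~\ref{th:mc} gives \eqref{eq:intro}. In the small-noise regime $\sigma^d\le\eps^{2s}$, the general rate is
\[
\mathcal R_\gamma=\max\Bigl\{(\sigma\eps)^{-\gamma},\ \ \sigma^{-\gamma}\eps^{-2},\ \ (\sigma^m\eps^2)^{-\frac{d+\gamma s}{d+ms}}\Bigr\}.
\]
The three terms are the costs of controlling the bias, of averaging, and of finding parameters that fit the data.

Call an algorithm for Monte Carlo solvers \emph{standard} if it makes at least $\sigma^{-2}$ calls at every parameter it visits, so that every solve is as accurate as the data.

\begin{corollary}[Exponential gain]\label{cor:gain}
Let $T\ge2$. The worst-case expected cost of any standard algorithm satisfying \eqref{eq:goal} exceeds the cost of Algorithm~\ref{alg:main} by a factor of at least $c\,2^T$ if $m=1$, at least $c\,4^T/(T\log T)$ if $m=2$, and at least $c\,4^T$ if $m\ge3$.
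\end{corollary}

\begin{remark}
The proofs of the upper bounds apply to any prior on $\mathcal U$. For $s=0$ they apply to any parameter space, and the algorithm uses only prior draws. For $s=0$ and $m\ge3$ we obtain $\mathcal C_{\rm MC}\asymp\mathcal C_0\asymp\sigma^{-m}\eps^{-2}$. In this case one Monte Carlo sample is worth as much as one exact solve.
\end{remark}

\section{Complexity analysis of the hierarchical algorithm}\label{sec:upper}

By \eqref{eq:id}, it suffices to control integrals over $y$ at a fixed parameter. Fix $u$ and $\widehat G$, and write $\theta=G(u)$ and $w(y)=(1+|y-\theta|/\sigma)^{2m+3}$. For $x\in\R^m$ and $i\in\{1,2\}$,
\begin{equation}\label{eq:diff}
\int|L_y(x)-L_y(\theta)|^i\,w(y)\dd y\lesssim\sigma^m\Bigl(\frac{|x-\theta|}\sigma\Bigr)^i\Bigl(1+\frac{|x-\theta|}\sigma\Bigr)^{2m+3}.
\end{equation}
To see this, integrate $\nabla L_y$ along the segment from $\theta$ to $x$ and apply Jensen's inequality. At each point $x'$ of the segment, use $1+|y-\theta|/\sigma\le(1+|y-x'|/\sigma)(1+|x-\theta|/\sigma)$.

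\begin{lemma}[Likelihood estimator]\label{lem:lik}
For every $\eta\in(0,1]$ there is a real-valued estimator $\widehat L$ with
\[
\int|\E\widehat L-L_y(\theta)|\dd y\lesssim\eta\,\eps\,\sigma^m,\qquad
\int\E\bigl(\widehat L-L_y(\theta)\bigr)^2w(y)\dd y\lesssim\sigma^m(h/\sigma)^2,
\]
where the constants do not depend on $\eta$. Its expected cost is at most a number $c_L$, independent of $u$ and $y$, such that
\[
N(h)\,c_L\le C_\eta\begin{cases}
h^{-\gamma}N(h),&\gamma<2,\\
(\sigma\eps)^{-2}\log^2\eps^{-1},&\gamma=2,\\
(\sigma\eps)^{-\gamma},&\gamma>2,\\
(\sigma\eps)^{-2},&\text{for a Monte Carlo solver.}
\end{cases}
\]
For a Monte Carlo solver, $\widehat L$ is unbiased.
\end{lemma}

The construction is in Appendix~\ref{app:lik}. The next lemma shows that early termination removes distant particles quickly while keeping the weights of nearby particles under control.

\begin{lemma}\label{lem:temp}
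Let $P_t(y)$ be the probability that a particle at $u$ reaches stage $t$, where stage $T+1$ is the computation of $\widehat L$. Then
\[
\E W=1,\qquad \E W^2\lesssim(1+|y-\theta|/\sigma)^{m+2},\qquad \int q_y(u)P_t(y)\dd y\lesssim r_t^m\quad(1\le t\le T+1).
\]
\end{lemma}

\begin{proof}
Write $\varrho=|y-\theta|$. The weight is a product of $T$ independent factors with mean one and second moment at most $1/p$. If $\varrho\le r_t$, then by \eqref{eq:med} the test at stage $t$ is triggered with probability at most $p\,\omega_{t,T}$. The second moment of that factor is then at most $1+\omega_{t,T}$. At most $1+\log_2(1+\varrho/\sigma)$ stages have $r_t<\varrho$. This proves the first two claims.

If $\varrho>3r_i$, the particle survives stage $i$ with probability at most $p+p\,\omega_{i,T}\le2^{-m-1}$. Let $n$ be the number of such stages $i<t$. If $n=t-1$, then $b\le2^{n+1}r_t$. Otherwise $\varrho\le3\cdot2^{n+1}r_t$. In both cases
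\[
P_t(y)\le2^{-(m+1)n}\lesssim\bigl(1+\min(\varrho,b)/r_t\bigr)^{-m-1}\le(1+\varrho/r_t)^{-m-1}+(r_t/b)^{m+1}.
\]
The last claim follows from $q_y\le1$, $\int q_y(u)\dd y\lesssim b^m$ and $r_t\le b$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{th:mc} and~\ref{th:gen}]
We show that a constant multiple of
\[
\mathcal B=\sum_{t=1}^Tj_t\,r_t^{-\gamma}N(r_t)+N(h)\,c_L
\]
is a sufficient budget. Given $Y=y$ and $\widehat G$, define
\[
\mathsf b=\int|\E\widehat L-L_y\circ G|\dd\mu_0,\qquad
\mathsf v=\int\frac{\E W^2\;\E(\widehat L-L^0)^2}{q_y}\dd\mu_0,\qquad
\mathsf c=\int q_y\,\E[\text{cost}]\dd\mu_0,
\]
where the inner expectations refer to one particle at $u$. Then $\zeta_g$ has mean within $\mathsf b$ of $Z\mu^y(g)$ and variance at most $A\mathsf v$. One particle has expected cost $\mathsf c/A$. We claim that
\begin{equation}\label{eq:four}
\E\frac{\mathsf b}Z\lesssim\eta\eps,\qquad
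\E\frac{\mathsf c}Z\lesssim\frac{\mathcal B}{N(h)},\qquad
\E\frac{\mathsf v}Z\lesssim\eps^2N(h),\qquad
\E\frac ZA\lesssim1 .
\end{equation}
Since $\widehat G$ is independent of $Y$, the first two bounds follow from \eqref{eq:id} and Lemmas~\ref{lem:lik} and~\ref{lem:temp}. For the third, put $e(u)=1+|\widehat G(u)-G(u)|/a$. Lemma~\ref{lem:temp} gives $\E W^2/q_y(u)\lesssim e(u)^{m+1}w(y)$. Lemma~\ref{lem:lik} gives
\[
\int\E(\widehat L-L^0)^2\,w\dd y\lesssim\sigma^m(h/\sigma)^2e(u)^{2m+5},
\]
where we use \eqref{eq:diff} if $a<\sigma$, and $\int L_y(\theta)^2w\dd y\lesssim\sigma^m$ otherwise. Now apply \eqref{eq:id}, \eqref{eq:sur} and $(h/\sigma)^2=\eps^2N(h)$. For the fourth bound, $L_y\le1$ and Jensen's inequality give $A/Z\ge\mu^y(q_y)\ge1/\mu^y(1/q_y)$. Moreover, $\E\mu^Y(1/q_Y)=\E[1/q_Y(U)]\lesssim1$ by \eqref{eq:sur}.

With probability at least $9/10$, all four ratios in \eqref{eq:four} are at most $40$ times their means. Condition on such a pair $(Y,\widehat G)$. Fix the constant $\eta$ so small that $\mathsf b\le\eps Z/8$. Let $n_0=\lceil C'N(h)A/Z\rceil$ for a large constant $C'$. Since $N(h)\ge1$ and $Z/A\lesssim1$, we have $n_0\lesssim N(h)A/Z$.

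Extend the particles to an infinite i.i.d.\ sequence. The averages $\bar\zeta_{g,n}$ of the first $n$ records form a reverse martingale, so Doob's inequality gives
\[
\P\Bigl(\sup_{n\ge n_0}|\bar\zeta_{g,n}-\E\zeta_g|>\frac{\eps Z}8\Bigr)\le\frac{64A\mathsf v}{n_0\eps^2Z^2}\le\frac1{40},\qquad g\in\{f,1\}.
\]
Outside these two events, $|\bar\zeta_{f,n}/\bar\zeta_{1,n}-\mu^y(f)|\le(\eps/2)/(1-\eps/4)\le\eps$ for every $n\ge n_0$. The first $n_0$ particles have expected cost $n_0\mathsf c/A\lesssim\mathcal B$. They are therefore completed within a budget $C\mathcal B$ with probability at least $19/20$. The total failure probability is at most $1/5$.

It remains to evaluate $\mathcal B$. We have $r_t^{-\gamma}N(r_t)=\sigma^{-\gamma}\eps^{-2}2^{(m-\gamma)(T-t)}$ and $j_t\lesssim1+\log\min(t,T+1-t)$. For $T\ge1$, the sum in $\mathcal B$ is thus $\lesssim a^{-\gamma}N(a)$ if $\gamma<m$, is $\lesssim\sigma^{-\gamma}N(\sigma)$ if $\gamma>m$, and is $\lesssim\sigma^{-\gamma}N(\sigma)\,T\log(1+T)$ if $\gamma=m$. Adding the cost in Lemma~\ref{lem:lik} and the cost $a^{-\gamma}N(a)$ of the surrogate gives both upper bounds.
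\end{proof}

\section{Lower bounds for arbitrary algorithms}\label{sec:lower}

We use a random forward map with many plateaus of independent heights. Its posterior expectation is a normalized sum of independent terms, and an algorithm must resolve a fixed fraction of the variance of this sum. The constants below are chosen in the order $c_0,R,\eta,\Lambda,c_1,\eps_1,\eps_0$, with $c_1\le1$ and $\eps_0\le\eps_1/\Lambda$. Call an amplitude $\alpha$ \emph{admissible} if
\[
\sigma\eps/\eps_1\le\alpha\le c_0a\qquad\text{and}\qquad\alpha\notin(\sigma/\Lambda,\Lambda\sigma).
\]

\begin{proposition}\label{prop:low}
Let $\alpha$ be admissible. Every algorithm satisfying \eqref{eq:goal} on $\mathcal G_s$ has worst-case expected cost $\gtrsim\kappa N(\alpha)$, where
\begin{enumerate}
\item[(i)] $\kappa=\alpha^{-\gamma}$ for solvers of order $\gamma$;
\item[(ii)] $\kappa=1$ for the exact solver, if cost is the number of distinct points visited;
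\item[(iii)] $\kappa=\alpha^{-2}$ for the Monte Carlo solver $X\sim\mathcal N(G(u),I_m)$;
\item[(iv)] $\kappa=\alpha^{-2}\ell\log\ell$ with $\ell=\log(\alpha/\sigma)$ for the same solver, if $m=2$ and $\alpha\ge\Lambda\sigma$.
\end{enumerate}
\end{proposition}

\subsection{The hard instance}

Let $n$ be the largest $d$-th power of an even integer with $n\le c_1N(\alpha)$. Since $N(\alpha)\ge\eps_1^{-2}$, we have $n\ge2^{-d}c_1N(\alpha)$ for small $\eps_1$. Fix a smooth $\psi:\R^d\to[0,1]$ that has compact support in $(0,1)^d$ and equals $1$ on a cube of volume $0.99$. Split $\mathcal U$ into $n$ equal cells. Let $\psi_i$ be the rescaled copy of $\psi$ in cell $i$, and call the corresponding cube its \emph{plateau}. Set
\[
G=\sum_{i=1}^n\theta_i\psi_i,\qquad\theta_i\text{ i.i.d.\ with the uniform law $\nu$ on }[-\alpha,\alpha]^m .
\]
The norm of $G$ is $\lesssim\alpha n^{s/d}\le c_0aN(a)^{s/d}=c_0$, so $G\in\mathcal G_s$ for small $c_0$. Let $f$ equal $f_i\in\{\pm1\}$ on plateau $i$, with $\sum_if_i=0$, and let $f$ vanish elsewhere. Write $L_i=L_Y(\theta_i)$ and let $\Pi$ be the union of the plateaus. Then
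\begin{equation}\label{eq:ratio}
\mu^Y(f)=\mu^Y(\Pi)\,\frac{\Xi}{\sum_iL_i},\qquad\Xi=\sum_if_iL_i .
\end{equation}
Since $\E\mu^Y(\Pi)=0.99$, we have $\mu^Y(\Pi)\ge1/2$ with probability at least $0.98$.

Let $i^*$ be the cell containing $U$. Call $(U,\theta_{i^*},\xi)$ \emph{typical} if $U\in\Pi$, if $R^{-1}\le|\xi|\le R$, and if $\theta_{i^*}$ is at distance at least $\alpha/R$ from the boundary of $[-\alpha,\alpha]^m$. For large $R$, this has probability at least $0.98$. We condition on a typical triple. This fixes $Y=y$ and leaves the other $\theta_i$ i.i.d.\ with law $\nu$.

Let $z$, $V$ and $\Delta$ be the mean, variance and oscillation of $L_y$ under $\nu$, and let $\chi=\min(1,\alpha/\sigma)$. Uniformly in all large $\Lambda$,
\begin{equation}\label{eq:zV}
z\asymp\min(1,\sigma/\alpha)^m,\qquad V\asymp z\chi^2,\qquad\Delta\lesssim\chi .
\end{equation}
Indeed, if $\alpha\le\sigma/\Lambda$, then $L_y(\theta)=e^{-|\xi|^2/2}\bigl(1+\xi\cdot(\theta-\theta_{i^*})/\sigma+O(\chi^2)\bigr)$. If $\alpha\ge\Lambda\sigma$, the support of $\nu$ contains the ball of radius $\alpha/(2R)\ge\sigma$ around $y$. In that case both $z$ and $\nu(L_y^2)$ are of order $(\sigma/\alpha)^m$, and $z^2$ is negligible. In particular,
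\begin{equation}\label{eq:nz}
nz\asymp c_1\chi^2\eps^{-2}\ge c_1\eps_1^{-2}.
\end{equation}

\subsection{The cost of resolving variance}

The following lemma bounds what a sequential experiment can learn about the likelihood of one cell. It is proved in Appendix~\ref{app:cell}.

\begin{lemma}\label{lem:cell}
Let $\theta\sim\nu$, and given $\theta$ let $X_1,X_2,\dots$ be i.i.d.\ $\mathcal N(\theta,I_m)$. Put $M_k=\E[L_y(\theta)\mid X_1,\dots,X_k]$. For every $\eta>0$ there are $\Lambda$ and $C_\eta$ such that every randomized stopping time $\tau$ with finite mean satisfies
\[
\E(M_\tau-z)^2\le V\bigl(\eta/2+C_\eta\,\E\tau/\kappa\bigr),
\]
with $\kappa$ as in Proposition~\ref{prop:low}(iii) or (iv).
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
In case (i), use the solver that returns $0$ if $r\ge\sqrt m\,\alpha$, and $G(u)$ otherwise. In cases (i) and (ii), we help the algorithm by revealing $\theta_i$ whenever it makes an exact solve in cell $i$. In cases (iii) and (iv), a call in cell $i$ returns a sample of $\mathcal N(\theta_i,I_m)$. The original output can be simulated from this sample by multiplying by $\psi_i(u)$ and adding independent noise.

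Let $\F$ be generated by all responses and the internal randomness. The likelihood of the responses factorizes over the cells. Hence the $\theta_i$ with $i\ne i^*$ are independent given $\F$, and the law of each depends only on the responses from its own cell. Define
\[
\bar L_i=\E[L_i\mid\F],\qquad\mathcal E=\sum_{i\ne i^*}\E(\bar L_i-z)^2 .
\]
In cases (i) and (ii), the event that cell $i$ is revealed is independent of $\theta_i$. So the $i$-th term of $\mathcal E$ is $V$ times the probability of this event, and each revelation costs $\gtrsim\kappa$. In cases (iii) and (iv), the number of calls in cell $i$ is a randomized stopping time for the responses of that cell, with all other cells acting as randomization. So Lemma~\ref{lem:cell} applies. In all cases,
\begin{equation}\label{eq:expl}
\mathcal E\le\eta nV/2+C_\eta V\,\E[\text{cost}]/\kappa .
\end{equation}

We next show that the algorithm fails if $\mathcal E\le\eta nV$. By \eqref{eq:zV} and \eqref{eq:nz}, $\eps nz/\sqrt{nV}\asymp\sqrt{c_1}$. Choose $c_1$ such that $4\eps nz\le\sqrt{nV}/100$. Then choose $\eps_1$ such that $\Delta^2\le\eta nV$ and $nz\ge1/\eta$. Since $\sum f_i=0$,
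\begin{align*}
\E[\Xi\mid\F]&=f_{i^*}(L_{i^*}-z)+\sum_{i\ne i^*}f_i(\bar L_i-z),\\
\Var(\Xi\mid\F)&=\E\Bigl[\sum_{i\ne i^*}(L_i-z)^2\Bigm|\F\Bigr]-\sum_{i\ne i^*}(\bar L_i-z)^2 .
\end{align*}
In the first line, the first term has modulus at most $\Delta$. The sum has second moment $\Var\Xi-\E\Var(\Xi\mid\F)=\mathcal E$. In the second line, the first term has mean $(n-1)V$ and variance at most $nV\Delta^2$, and the sum has mean $\mathcal E$. Thus $\E[\Xi\mid\F]/\sqrt{nV}\to0$ and $\Var(\Xi\mid\F)/(nV)\to1$ in probability as $\eta\to0$, uniformly in all other parameters.

By the Berry--Esseen theorem, the standardized conditional law of $\Xi$ is within $C\Delta/\Var(\Xi\mid\F)^{1/2}$ of $\mathcal N(0,1)$ in Kolmogorov distance. Also, $\sum_iL_i\le2nz$ with probability $1-O(\eta)$, by Chebyshev's inequality. Let $\varsigma\in\{\pm1\}$ be the sign of the output, which is $\F$-measurable. For a sufficiently small absolute constant $\eta$, we conclude that
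\[
\P\Bigl(-\varsigma\,\Xi>\sqrt{nV}/100,\ \sum_iL_i\le2nz\Bigr)\ge0.48 .
\]
If this event occurs and $\mu^Y(\Pi)\ge1/2$, then \eqref{eq:ratio} gives $-\varsigma\mu^Y(f)>\eps$. The error then exceeds $\eps$.

Finally, suppose that the unconditional expected cost is at most $c\,n\kappa$ for a small constant $c$. By Markov's inequality and \eqref{eq:expl}, with probability at least $0.97$ the triple is typical and $\mathcal E\le\eta nV$. The failure probability, averaged over $G$, is then at least $0.97\cdot0.48-0.02>1/4$. This contradicts \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{th:mc} and~\ref{th:gen}, and of Corollary~\ref{cor:gain}]
By \eqref{eq:a}, $a/(\sigma\eps)\ge\eps^{-d/(d+2s)}$. For small $\eps_0$, the amplitude $\sigma\eps/\eps_1$ is therefore admissible, and every $r\in[\sigma\eps,a]$ is within a constant factor of an admissible amplitude. Case (i) gives $\mathcal C_\gamma\gtrsim\mathcal R_\gamma$.

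Case (iii) with $\alpha=\sigma\eps/\eps_1$ gives $\mathcal C_{\rm MC}\gtrsim(\sigma\eps)^{-2}$. This suffices if $m=1$, and also if $c_0a<\Lambda\sigma$, since $T$ is then bounded. Otherwise take $\alpha=c_0a$, and use (iv) for $m=2$ and (iii) for $m\ge3$.

The exact solver is a Monte Carlo solver. By (ii), a standard algorithm thus costs $\gtrsim\sigma^{-2}N(a)\asymp(\sigma\eps)^{-2}2^{mT}$. Dividing by the upper bound in Theorem~\ref{th:mc} proves the corollary.
\end{proof}

\section{A posterior sample for the cost of one solve}\label{sec:one}

The hard instances above vary with $\sigma$ and are flat on most of the domain. For a fixed regular forward map, the whole hierarchy can be made asymptotically negligible next to one final solve.

\begin{assumption}\label{ass:reg}
The map $G$ is $C^2$ on $\mathcal U$, and the rank of $DG$ attains its maximum $k\ge1$ almost everywhere. The solver is a Monte Carlo solver with $\sup_u\E|X-G(u)|^4<\infty$.
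\end{assumption}

Every non-constant real-analytic map satisfies the condition on $G$, because a nonzero analytic minor vanishes only on a null set. The rank $k$ may be smaller than both $d$ and $m$, and the fibres of $G$ may be disconnected.

Let $\bar X_S(u)$ denote the average of $\lceil S\rceil$ fresh calls at $u$, and set $\rho=\sigma^{1/(2d+4)}$. The algorithm below moves a sample of a tempered posterior toward the data by Gauss--Newton steps of increasing accuracy. Its last step uses the solver noise as posterior noise. Sampling by perturbed optimization appears in \cite{RTO,MW}, and recycling estimation noise appears in \cite{AKW}.

\begin{algo}[Hierarchical Gauss--Newton sampler]\label{alg:one}
The input is $Y$ and $\sigma<1$. If a required point lies outside $\mathcal U$, return an arbitrary fixed point.
\begin{enumerate}
\item Split $\mathcal U$ into $\lceil\rho^{-2}\rceil^d$ equal cubes. On each cube, let $\widehat G$ be the value of $\bar X_{\rho^{-4}}$ at its centre.
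\item Draw $Y'\sim\mathcal N(Y,(\rho^2-\sigma^2)I_m)$. Draw $u_0$ from the posterior for the map $\widehat G$, data $Y'$ and noise level $\rho$.
\item Estimate $DG(u_0)$ by forward differences of $\bar X_{\rho^{-4}}$ with step $\rho$. Let $\hat k$ be the number of singular values of this estimate $\widehat J$ above $\sqrt\rho$. Let $E$ be the span of the first $\hat k$ columns of a uniformly random orthogonal matrix. Let $B:\R^m\to E$ be the pseudo-inverse of $\widehat J|_E$.
\item For $t=1,\dots,n:=2d+3$, set $u_t=u_{t-1}+B\bigl(Y-\bar X_{\rho^{-2t-1}}(u_{t-1})\bigr)$.
\item Let $\widehat\Sigma$ be the sample covariance of $\lceil\sigma^{-1}\rceil$ calls at $u_n$, with eigenvalues truncated at $1$. Put $S=\lceil(1+\sigma^{1/4})\sigma^{-2}\rceil$ and draw $\zeta\sim\mathcal N\bigl(0,I_m-\widehat\Sigma/(\sigma^2S)\bigr)$. Return $\widehat U=u_n+B\bigl(Y-\bar X_S(u_n)-\sigma\zeta\bigr)$.
\end{enumerate}
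\end{algo}

\begin{theorem}\label{th:one}
Let Assumption~\ref{ass:reg} hold and let $\sigma\to0$.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg:one} makes at most $(1+o(1))\sigma^{-2}$ solver calls, and
\begin{equation}\label{eq:tv}
\E\,\bigl\|\operatorname{Law}(\widehat U\mid Y)-\mu^Y\bigr\|_{tv}\to0 .
\end{equation}
This remains true if $G$ and the solver outputs are shifted by $\sigma\beta$, for any $\beta\in\R^m$.
\item[(ii)] Let the solver noise be standard Gaussian. Suppose that an algorithm makes at most $(c+o(1))\sigma^{-2}$ calls and satisfies \eqref{eq:tv} for the forward maps $G+\sigma\beta$, for every $\beta\in\R^m$. Then $c\ge1$.
\end{enumerate}
\end{theorem}

The shifts in (ii) only exclude algorithms that know the forward map in advance. By Chebyshev's inequality, $\lceil5\eps^{-2}\rceil$ independent runs solve Problem~\ref{pr} for fixed $\eps$ and small $\sigma$. The leading constant of this cost depends neither on the dimensions nor on the geometry of the posterior.

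The proof uses a form of Laplace's method on manifolds \cite{Hwang}, proved in Appendix~\ref{app:lap}. In the rest of this section, constants may depend on $G$.

\begin{lemma}\label{lem:lap}
Let $E\subset\R^d$ be a $k$-dimensional subspace. Let $O$ be the open set of $x\in(0,1)^d$ at which $J_x:=DG(x)|_E$ is injective. Let $\tilde\mu_0$ be a prior with a continuous density of compact support in $O$. For $\tilde\mu_0$-almost every $u$, there is a compactly supported probability measure $\pi_u$ on $F=\{x\in O:G(x)=G(u)\}$ with the following property.

As $t\to0$, uniformly for bounded $\xi$, the posterior for the prior $\tilde\mu_0$, data $G(u)+t\xi$ and noise level $t$ is within $o(1)$ in total variation of the law of
\begin{equation}\label{eq:limit}
x+tJ_x^+(\xi+\xi'),\qquad x\sim\pi_u\text{ and }\xi'\sim\mathcal N(0,I_m)\text{ independent}.
\end{equation}
Moreover, $J_x$ has the same range as $DG(u)$ for all $x\in F$.
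\end{lemma}

The measure $\pi_u$ depends on neither $t$ nor $\xi$. A cheap sample at noise level $\rho$ therefore already selects the mode, and the position along the fibre, with the correct law.

\begin{proof}[Proof of Theorem~\ref{th:one}]
(i) Steps 1--3 and the covariance estimate use $O(\sigma^{-1})$ calls, and step 4 uses $O(\rho\sigma^{-2})$. This proves the cost bound. The output is unchanged if the data and all solver outputs are shifted by the same vector, so it remains to prove \eqref{eq:tv} for $\beta=0$.

\emph{Reduction.} Condition on the orthogonal matrix, and let $E$ be spanned by its first $k$ columns. By Fubini's theorem, the set $O$ almost surely has full measure. For $\delta>0$, choose $\tilde\mu_0$ as in Lemma~\ref{lem:lap} with $\|\tilde\mu_0-\mu_0\|_{tv}\le\delta$.

If two joint laws of parameter and data are within $\delta$ in total variation, their posteriors are within $2\delta$ on average. Since $\E\mu_0(|\widehat G-G|)=O(\rho^2)$, replacing $\widehat G$ by $G$ in step 2 changes the left side of \eqref{eq:tv} by $O(\rho)$. Replacing $\mu_0$ by $\tilde\mu_0$ in step 2, in the target and in the law of $U$ changes it by at most $5\delta$. We make these replacements and fix $U=u$ and $\xi$. By Lemma~\ref{lem:lap} with $t=\rho$, we may then assume, up to $o(1)$ in total variation, that
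\[
u_0=x+v_0,\qquad x\sim\pi_u,\quad v_0\in E,\quad v_0=O_\P(\rho).
\]

\emph{The hierarchy.} We have $\widehat J=DG(x)+O_\P(\rho)$. Thus $\hat k=k$ with probability tending to one, and $B=J_x^++O_\P(\rho)$. Write $u_t=x+v_t$ with $v_t\in E$. Since $Y=G(x)+\sigma\xi$, Taylor's theorem gives
\[
|v_t|=O_\P\bigl(\rho|v_{t-1}|+|v_{t-1}|^2+\rho^{t+1/2}+\sigma\bigr).
\]
By induction, $v_t=O_\P(\rho^{t+1/2})$ for $1\le t\le n$. In particular, all points lie in $\mathcal U$ with probability tending to one, and $\rho|v_n|=O_\P(\sigma\sqrt\rho)$.

\emph{The last step.} Define $\xi'$ by $\bar X_S(u_n)+\sigma\zeta=G(u_n)-\sigma\xi'$. Then
\begin{equation}\label{eq:last}
\widehat U=x+\sigma\bigl(B(\xi+\xi')+e\bigr),
\end{equation}
where $e\in E$ is determined before the last solve and $e=O_\P(\sqrt\rho)$. Condition on everything before the last solve and the draw of $\zeta$. The covariance of $\zeta$ is at least $\frac12\sigma^{1/4}I_m$. Hence $v\mapsto\P(v+\zeta\in D)$ has third derivatives $O(\sigma^{-3/8})$, uniformly over Borel sets $D$.

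Replace the $S$ solver outputs, one at a time, by Gaussian vectors with the same mean and covariance $\Sigma$. By Taylor's theorem, this changes the law of $\xi'$ by $O(\sigma^{-3/8}S(\sigma S)^{-3})=O(\sigma^{5/8})$ in total variation. The resulting law is centred Gaussian, with covariance $I_m+(\Sigma-\widehat\Sigma)/(\sigma^2S)=I_m+o_\P(1)$.

Since $J_x^+$ maps onto $E$, \eqref{eq:last} now shows that the law of $\widehat U$ is within $o(1)$ of the law \eqref{eq:limit} with $t=\sigma$. By Lemma~\ref{lem:lap}, so is the target. Dominated convergence and $\delta\to0$ give \eqref{eq:tv}.

(ii) Let $y=G(u)+\sigma\xi$, and let $P$ be the orthogonal projection onto the range of $DG(u)$. Consider the residual $\mathsf r(\cdot)=(y-G(\cdot))/\sigma$. Under \eqref{eq:limit} with $t=\sigma$, its law tends weakly to $\mathcal N(\xi-P\xi,P)$. This limit does not depend on $\tilde\mu_0$. By the reduction above, the same convergence therefore holds under $\mu^y$, in probability over $(u,\xi)\sim\mu_0\otimes\mathcal N(0,I_m)$.

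The posterior for the map $G+\sigma\beta$ and data $y$ is $\mu^{y-\sigma\beta}$. Let $\mathcal L_\beta$ be the law of $\mathsf r(\widehat U)$ when the algorithm receives $y$ and the solver for $G+\sigma\beta$. Convergence in probability is preserved when $\xi$ is shifted by $\beta$, so \eqref{eq:tv} implies
\[
\mathcal L_\beta\to\mathcal N(\xi-P\xi+P\beta,\,P)\quad\text{weakly, in probability over }(u,\xi).
\]
Along a subsequence, this holds for all $\beta\in\mathbb Q^m$ at some point $(u,\xi)$ with $P\ne0$. Each call contributes $\sigma^2|\beta|^2/2$ to the relative entropy, so $\mathrm{KL}(\mathcal L_\beta\,\|\,\mathcal L_0)\le(c+o(1))|\beta|^2/2$. Weak lower semicontinuity of relative entropy gives $|P\beta|^2\le c|\beta|^2$ for all $\beta\in\mathbb Q^m$. Hence $c\ge1$.
\end{proof}

\section{Conclusions}

Hierarchical tempering, combined with a surrogate and early termination, is minimax optimal for Bayesian inversion with a Monte Carlo solver. Its gain over full-accuracy methods is exponential in the number of stages, and the optimal cost changes character at two observations. For a fixed regular forward map, a posterior sample asymptotically costs one solve at the accuracy of the data.

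The results count solver cost only, and do not bound the work of sampling or integrating the surrogate. They concern data drawn from the model. The constants in the minimax theorems depend on the dimensions, and the convergence in Theorem~\ref{th:one} is not uniform in $G$. For biased solvers with $\gamma\in\{2,m\}$, the logarithmic factors are not determined here.

\begin{thebibliography}{99}\small
\bibitem{AKW} S. Ahn, A. Korattikara, M. Welling. Bayesian posterior sampling via stochastic gradient Fisher scoring. \emph{ICML}, 2012.
\bibitem{AP} T. Alsup, B. Peherstorfer. Context-aware surrogate modeling for balancing approximation and sampling costs in multi-fidelity importance sampling and Bayesian inverse problems. arXiv:2010.11708.
\bibitem{RTO} J. Bardsley, A. Solonen, H. Haario, M. Laine. Randomize-then-optimize: a method for sampling from posterior distributions in nonlinear inverse problems. \emph{SIAM J. Sci. Comput.} 36, 2014.
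\bibitem{Beskos} A. Beskos, A. Jasra, K. Law, R. Tempone, Y. Zhou. Multilevel sequential Monte Carlo samplers. \emph{Stochastic Process. Appl.} 127, 2017.
\bibitem{BPRF} A. Beskos, O. Papaspiliopoulos, G. Roberts, P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. B} 68, 2006.
\bibitem{CV} A. Carpentier, M. Valko. Simple regret for infinitely many armed bandits. \emph{ICML}, 2015.
\bibitem{CCDR} F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
\bibitem{ChenLi} L. Chen, J. Li. Open problem: best arm identification: almost instance-wise optimality and the gap entropy conjecture. \emph{COLT}, 2016.
\bibitem{Dodwell} T. Dodwell, C. Ketelsen, R. Scheichl, A. Teckentrup. Multilevel Markov chain Monte Carlo. \emph{SIAM Rev.} 61, 2019.
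\bibitem{EHM} D. Elfverson, F. Hellman, A. M\aa lqvist. A multilevel Monte Carlo method for computing failure probabilities. \emph{SIAM/ASA J. Uncertain. Quantif.} 4, 2016.
\bibitem{ESWD} D. Elfverson, R. Scheichl, S. Weissmann, F. DiazDelaO. Adaptive multilevel subset simulation with selective refinement. arXiv:2208.05392.
\bibitem{Geb} H. Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \emph{Z. Angew. Math. Mech.} 21, 1941.
\bibitem{Giles} M. Giles. Multilevel Monte Carlo methods. \emph{Acta Numer.} 24, 2015.
\bibitem{HSS} V. H. Hoang, C. Schwab, A. Stuart. Complexity analysis of accelerated MCMC methods for Bayesian inversion. \emph{Inverse Problems} 29, 2013.
\bibitem{HB} D. Holzm\"uller, F. Bach. Convergence rates for non-log-concave sampling and log-partition estimation. arXiv:2303.03237.
\bibitem{Hwang} C.-R. Hwang. Laplace's method revisited: weak convergence of probability measures. \emph{Ann. Probab.} 8, 1980.
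\bibitem{Latz} J. Latz, I. Papaioannou, E. Ullmann. Multilevel Sequential$^2$ Monte Carlo for Bayesian inverse problems. \emph{J. Comput. Phys.} 368, 2018.
\bibitem{Lie} H. C. Lie, T. Sullivan, A. Teckentrup. Random forward models and log-likelihoods in Bayesian inverse problems. \emph{SIAM/ASA J. Uncertain. Quantif.} 6, 2018.
\bibitem{MHCS} J. Mart\'inek, J. Hofstadler, A. M. G. Cox, R. Scheichl. Reducing complexity of pseudo-marginal sequential Monte Carlo via hierarchical tempering. arXiv:2610.37082.
\bibitem{MW} E. Meeds, M. Welling. Optimization Monte Carlo: efficient and embarrassingly parallel likelihood-free inference. \emph{NeurIPS}, 2015.
\bibitem{Novak} E. Novak. \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Springer, 1988.
\bibitem{Prangle} D. Prangle. Lazy ABC. \emph{Stat. Comput.} 26, 2016.
\bibitem{RG} C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63, 2015.
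\bibitem{SSW} C. Schillings, B. Sprungk, P. Wacker. On the convergence of the Laplace approximation and noise-level-robustness of Laplace-based Monte Carlo methods for Bayesian inverse problems. \emph{Numer. Math.} 145, 2020.
\bibitem{Wang} Y. Wang, T. Baharav, Y. Han, J. Jiao, D. Tse. Beyond the best: estimating distribution functionals in infinite-armed bandits. \emph{NeurIPS}, 2022.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:upper}}\label{app:lik}

\begin{proof}[Proof of Lemma~\ref{lem:lik}]
\emph{Solvers of order $\gamma$.} Let $h_l=2^{-l}h$, and let $J\ge1$ be the least integer with $h_J\le\eta\sigma\eps$. Since $h\ge\sigma\eps$, we have $h_J\ge\eta\sigma\eps/2$. Let $X_l,X_l'$ be copies of $\med(u,h_l,j_*)$, and let $I_l$ be Bernoulli with parameter $p_l=\min(1,4^{-l}/\omega_{l,J})$, all independent. Set
\[
\widehat L=L_y(X_0)+\sum_{l=1}^J\frac{I_l}{p_l}\bigl(L_y(X_l)-L_y(X'_{l-1})\bigr),
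\]
and compute the $l$-th difference only if $I_l=1$. Then $\E\widehat L=\E L_y(X_J)$, and the bias bound follows from \eqref{eq:med} and \eqref{eq:diff}. With $e_l=\E(L_y(X_l)-L_y(\theta))^2$,
\[
\E\bigl(\widehat L-L_y(\theta)\bigr)^2\le e_J+e_0+2\sum_{l=1}^J\frac{e_l+e_{l-1}}{p_l}.
\]
By \eqref{eq:med} and \eqref{eq:diff}, $\int e_lw\dd y\lesssim4^{-l}\sigma^m(h/\sigma)^2$. Since $\sum_l4^{-l}/p_l\le2$, the second bound follows.

The expected cost is $\lesssim h^{-\gamma}\bigl(1+\sum_l2^{(\gamma-2)l}/\omega_{l,J}\bigr)$. The bracket is $\lesssim1$ for $\gamma<2$, is $\lesssim J^2$ for $\gamma=2$, and is $\lesssim(h/h_J)^{\gamma-2}$ for $\gamma>2$. Multiplying by $N(h)=h^2(\sigma\eps)^{-2}$ gives the stated costs.

\emph{Monte Carlo solvers.} Put $S=8h^{-2}$, draw $K\sim\text{Poisson}(S)$ and make $K$ calls $X_1,\dots,X_K$ at $u$. Define
\[
\widehat L=\Bigl[\prod_{j=1}^K\bigl(1+S^{-1}X_j\cdot\nabla\bigr)L_y\Bigr](0).
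\]
The expected cost is $S$, and $N(h)S=8(\sigma\eps)^{-2}$. With $\lambda\sim\mathcal N(0,I_m)$ we have $L_y(x)=\E_\lambda e^{\mathrm i\lambda\cdot(x-y)/\sigma}$, and hence
\[
\widehat L=\E_\lambda\bigl[e^{-\mathrm i\lambda\cdot y/\sigma}F(\lambda)\bigr],\qquad F(\lambda)=\prod_{j=1}^K\Bigl(1+\frac{\mathrm i\lambda\cdot X_j}{\sigma S}\Bigr).
\]
Let $B=\E[X_1X_1^\top]/(\sigma^2S)$. Since $|\theta|\le1$, we have $\|B\|\le(h/\sigma)^2/4\le1/4$. For i.i.d.\ integrable factors $A_j$, the Poisson law gives $\E\prod_{j\le K}A_j=\exp(S(\E A_1-1))$. Thus, for fixed $\lambda,\lambda'$,
\[
\E F(\lambda)=e^{\mathrm i\lambda\cdot\theta/\sigma},\qquad
\E F(\lambda)F(\lambda')=\exp\bigl(\mathrm i(\lambda+\lambda')\cdot\theta/\sigma-\lambda^\top B\lambda'\bigr).
\]
In particular $\E|F(\lambda)|^2\le e^{|\lambda|^2/4}$, which justifies Fubini's theorem. The first formula yields $\E\widehat L=L_y(\theta)$. Put $v=(\theta-y)/\sigma$. Integrating the second formula in the independent Gaussian variables $(\lambda\pm\lambda')/\sqrt2$ yields
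\[
\E\widehat L^2=\det(I-B^2)^{-1/2}\exp\bigl(-v^\top(I+B)^{-1}v\bigr).
\]
Subtracting $L_y(\theta)^2=e^{-|v|^2}$, we obtain $\Var\widehat L\lesssim\|B\|(1+|v|^2)e^{-4|v|^2/5}$. Integration against $w$ completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:cell}

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
Let $\F_k$ be generated by $X_1,\dots,X_k$ and the randomization.

\emph{The case $\alpha\le\sigma/\Lambda$.} By Pinsker's inequality, $\E(M_\tau-z)^2$ is at most $\Delta^2/2$ times the mutual information between $\theta$ and $\F_\tau$. Comparison with the law of the observations for $\theta=0$ bounds this information by $\E[|\theta|^2\tau]/2\le m\alpha^2\E\tau/2$. Since $\Delta^2\lesssim V$ by \eqref{eq:zV}, the claim follows.

\emph{The case $\alpha\ge\Lambda\sigma$.} Here $V\asymp z$ and $\E M_\tau=z$, so it suffices to bound $\E M_\tau^2/z$. Translate so that $y=0$. Let $\P_0$ be the law of the observations for $\theta=0$, and put $S_k=X_1+\dots+X_k$. On $\F_k$, the density of $\P$ with respect to $\P_0$ is
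\begin{equation}\label{eq:D}
D_k=\int e^{\theta\cdot S_k-k|\theta|^2/2}\,\nu(\mathrm d\theta)\gtrsim(1+k\alpha^2)^{-m/2}.
\end{equation}
For the inequality, restrict to the centred ball of radius $\min(\alpha/(2R),k^{-1/2})$ and use its symmetry.

Fix $\delta\in(0,1)$, take $\Lambda\ge1/\delta$ and put $k_1=\lfloor\delta^2\sigma^{-2}\rfloor$. Let $\mathbb Q$ have density $L_y(\theta)/z$ with respect to $\P$. Under $\mathbb Q$, the mean of $|\theta|$ is $\lesssim\sigma$. On $\F_{k_1}$, the measures $\mathbb Q$ and $\P_0$ are therefore within $C\sigma\sqrt{k_1}\le C\delta$ in total variation. Since $0\le M_k\le1$ and $M_k^2$ is a submartingale,
\begin{align*}
\E M_\tau^2&\le\E[M_\tau\mathbf 1_{\tau>k_1}]+\E M_{k_1}^2
=z\bigl(\mathbb Q(\tau>k_1)+\E_{\mathbb Q}M_{k_1}\bigr)\\
&\le z\bigl(\P_0(\tau>k_1)+\E_0M_{k_1}+C\delta\bigr).
\end{align*}
By \eqref{eq:D}, $\E_0M_{k_1}=\E[M_{k_1}/D_{k_1}]\lesssim z(1+k_1\alpha^2)^{m/2}\lesssim\delta$. Next, let $H=\sum_{k=0}^{k_1}D_k$. Then
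\[
\E\tau=\sum_{k\ge0}\E_0[D_k\mathbf 1_{\tau>k}]\ge\E_0[H\mathbf 1_{\tau>k_1}].
\]
Combining these bounds gives, for every $c>0$,
\begin{equation}\label{eq:cellmain}
\frac{\E M_\tau^2}z\le C\delta+\P_0(H<c\kappa)+\frac{\E\tau}{c\kappa}.
\end{equation}
Since $k_1\ge\lfloor\alpha^{-2}\rfloor$, \eqref{eq:D} shows that $H\gtrsim\alpha^{-2}$ surely. Choosing $\delta$ and $c$ small proves the lemma for $\kappa=\alpha^{-2}$.

\emph{The refinement for $m=2$.} Let $g(x)=e^{|x|^2/2}\mathbf 1\{|x|^2\le\log\ell\}$, and consider the integers $k$ with $(\alpha\sigma)^{-1}\le k\le k_1$. Suppose that $|S_k|^2\le k\log\ell$. The ball with centre $S_k/k$ and radius $k^{-1/2}$ then lies within distance $\alpha e^{-\ell/2}(1+\sqrt{\log\ell})$ of the origin. For large $\Lambda$ this distance is at most $\alpha/(2R)$. Restricting the integral in \eqref{eq:D} to this ball gives
\[
H\gtrsim\alpha^{-2}H',\qquad H'=\sum_{(\alpha\sigma)^{-1}\le k\le k_1}\frac{g(S_k/\sqrt k)}k .
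\]
Under $\P_0$, the vector $S_k/\sqrt k$ is standard Gaussian in $\R^2$. Thus $g(S_k/\sqrt k)$ has mean $\frac12\log\ell$ and second moment $\sqrt\ell-1$. For fixed $\delta$ and large $\Lambda$, the sum of $1/k$ over the range lies in $[\ell/2,2\ell]$. Hence $\E_0H'\ge\frac14\ell\log\ell$.

Gebelein's inequality \cite{Geb} states that square-integrable functions of two jointly Gaussian standard vectors with cross-covariance $\varrho I$ have correlation at most $|\varrho|$. Here $\varrho=\sqrt{k/k'}$ for $k\le k'$, so
\[
\Var_0H'\le2\sqrt\ell\sum_k\sum_{k'\ge k}\frac{\sqrt{k/k'}}{kk'}\lesssim\ell^{3/2}.
\]
Chebyshev's inequality gives $\P_0(H<c\,\alpha^{-2}\ell\log\ell)\lesssim\ell^{-1/2}$ for a small constant $c$. This probability is below $\delta$ for large $\Lambda$, and \eqref{eq:cellmain} completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:one}}\label{app:lap}

\begin{proof}[Proof of Lemma~\ref{lem:lap}]
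On $O$, the rank of $DG$ equals $k$. By the constant rank theorem, $O$ is covered by countably many open sets $O_i$ that $G$ maps submersively onto $k$-dimensional submanifolds $\mathcal M_i\subset\R^m$.

Suppose that $\mathcal M_i$ and $\mathcal M_j$ meet at a point with different tangent spaces. Then some local defining function of $\mathcal M_j$ has nonzero differential along $\mathcal M_i$ at that point. Nearby, the intersection thus lies in a hypersurface of $\mathcal M_i$. Such points form a null set in $\mathcal M_i$, and their preimage in $O_i$ is null. For almost every $u$, all $J_x$ with $x\in F$ therefore have the same range as $DG(u)$. Fix such a $u$ at which the density $\varphi$ of $\tilde\mu_0$ is positive. Let $P$ be the orthogonal projection onto the common range.

The fibre $F$ is a submanifold, closed in $O$, with tangent spaces $\ker DG(x)$ complementary to $E$. Let $K$ be the support of $\varphi$, and let $F'$ be a relatively compact open neighbourhood of $F\cap K$ in $F$. For small $c>0$, the map $(x,v)\mapsto x+v$ is a diffeomorphism from $F'\times\{v\in E:|v|<c\}$ onto a neighbourhood of $F\cap K$. On this neighbourhood, $|G(x+v)-G(u)|\ge c'|v|$ for some $c'>0$. Lebesgue measure takes the form $\lambda(\mathrm dx)\dd v$ with a finite measure $\lambda$ of full support in $F'$, because the Jacobian does not depend on $v$. On the rest of $K$, the quantity $|G-G(u)|$ is bounded below, so that part has unnormalized posterior mass $O(e^{-c''/t^2})$.

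Substitute $v=tv'$. After division by $t^k$, the unnormalized posterior density with respect to $\lambda(\mathrm dx)\dd v'$ is
\[
\mathbf 1\{|tv'|<c\}\,\varphi(x+tv')\exp\Bigl(-\tfrac12\bigl|\xi-t^{-1}\bigl(G(x+tv')-G(x)\bigr)\bigr|^2\Bigr).
\]
For bounded $\xi$, it is dominated by a fixed Gaussian function of $v'$. It therefore converges in $L^1$, uniformly for bounded $\xi$, to
\[
\varphi(x)\,e^{-|\xi-J_xv'|^2/2}=e^{-|\xi-P\xi|^2/2}\,\varphi(x)\,e^{-|J_x(v'-J_x^+\xi)|^2/2}.
\]
The first factor on the right does not depend on $(x,v')$, and the total mass is positive since $\varphi(u)>0$. After normalization, $x$ has the law
\[
\pi_u(\mathrm dx)\propto\varphi(x)\det(J_x^\top J_x)^{-1/2}\lambda(\mathrm dx),
\]
and $v'$ given $x$ has the law $\mathcal N(J_x^+\xi,(J_x^\top J_x)^{-1})$ on $E$. This is \eqref{eq:limit}.
\end{proof}

\end{document}
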